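# A Sharp Logarithmic Limit on the Worst-Node Gain of Diffusion LMS over Centralized LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*—We examine whether every node of an adaptive network can be more accurate than a fusion center that runs an optimally weighted LMS filter and learns equally fast. For learning time $T$, the best such centralized filter has mean-square deviation (MSD) asymptotic to $\Phi/T$, where $\Phi$ depends only on the data statistics. Diffusion LMS is known to match this level. We show that it can do better by an unbounded factor, and we find the largest possible order of that factor. Under the usual independence assumptions, every diffusion LMS filter with non-negative weights, and with step-sizes in the lower half of the standard mean-stability range, has a node whose MSD is at least $\Phi/(3T\log_2(12T))$. For every large $T$, we construct a network with Gaussian data, of size growing with $T$, on which doubly stochastic weights achieve MSD $O(\Phi/(T\log T))$ at all nodes. For small step-sizes, the worst-node gain disappears if the regressor covariances are proportional, or if a single reversible combination step is used.**

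***Index Terms*—Adaptive networks, centralized LMS, combination weights, diffusion LMS, performance limits.**

## I. Introduction

We are interested in how much accuracy can be gained by optimizing the weights of a diffusion LMS network. Suppose that $N$ nodes observe noisy linear measurements of a vector $w^o$. In a centralized implementation, a fusion center collects all measurements and feeds them to one LMS filter. In a diffusion implementation, each node runs its own filter and averages estimates with its neighbors. Either implementation can reduce its steady-state error by adapting more slowly, so the two must be compared at equal learning speed.

Cattivelli and Sayed [1] introduced a general family of diffusion LMS filters and posed the problem of optimizing its weights. In their simulations, optimized diffusion was more accurate than centralized LMS when a few nodes were very noisy. Zhao and Sayed [2] established such an advantage analytically for a common regressor covariance. In both works, the centralized filter treats all nodes alike. Chen and Sayed [3] showed that, for fixed primitive combination matrices and vanishing step-sizes, every node has the same first-order MSD as a suitably *weighted* centralized filter. In that regime, an optimally weighted fusion center can be matched but not surpassed. Other advantages of decentralization concern communication cost [4], or convergence speed relative to gradient descent with a uniform step-size [5].

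The result of [3] does not settle the design problem of [1], since optimized weights may depend on the step-size. Our aim is to determine what this freedom is worth when *every* node is required to be accurate. Under the assumptions of Section II, the largest gain over the optimally weighted centralized level, taken over all networks and data, has exact order $\log T$. The bound on the gain holds uniformly in the topology, the number of nodes, the filter length, and the weights. The matching example uses the adapt-then-combine algorithm with a common step-size and no exchange of measurements. Both results concern the exact MSD of the diffusion filter.

As in [2], the comparison is between recursions of the LMS type. A fusion center could of course simulate the network, or run a least-squares algorithm instead.

Section II defines the filters and the centralized benchmark. Section III derives the lower bounds, and Section IV constructs the matching network. Section V draws consequences for weight design.

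## II. Problem Formulation

### A. Modeling Assumptions

All data are real, $^*$ denotes transposition, and $\|x\|_\Sigma^2=x^*\Sigma x$. Boldface letters denote random quantities. At time $i\ge1$, node $k$ observes a $1\times M$ regressor $\boldsymbol u_{k,i}$ and

$$\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i).\tag{1}$$

*Assumption 1 (Data):* All regressors and noise samples are zero-mean and mutually independent, with distributions that do not depend on $i$. The regressors have finite fourth moments and covariances $R_k>0$. The noise variances are $\sigma_k^2>0$.

All filters start from zero. With $\tilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$, define

$$\mathrm{MSD}_k=\limsup_{i\to\infty}\mathrm E\|\tilde{\boldsymbol w}_{k,i}\|^2.\tag{2}$$

For a positive integer $T$, we say that a filter *meets the learning time* $T$ if

$$\|\mathrm E\tilde{\boldsymbol w}_{k,T}\|\le e^{-1}\|w^o\|\quad\text{for all }k\text{ and all }w^o.\tag{3}$$

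The stacked error vector of each filter below satisfies a recursion

$$\tilde{\boldsymbol w}_i=\boldsymbol{\mathcal B}_i\tilde{\boldsymbol w}_{i-1}-\boldsymbol y_i,\tag{4}$$

where $\boldsymbol{\mathcal B}_i$ depends on the current regressors and $\boldsymbol y_i$ is linear in the current noise samples. Let $\mathcal B=\mathrm E\boldsymbol{\mathcal B}_i$. The vectors $\mathcal B\tilde{\boldsymbol w}_{i-1}$, $(\boldsymbol{\mathcal B}_i-\mathcal B)\tilde{\boldsymbol w}_{i-1}$ and $\boldsymbol y_i$ have zero cross-moments. Discarding the second-moment matrix of the middle vector and iterating, we get

$$\mathrm{MSD}_k\ge\sum_{i\ge0}\mathrm E\big\|[\mathcal B^i\boldsymbol y_1]_k\big\|^2.\tag{5}$$

### B. Weighted Global Solution

For a nonzero vector $q$ of non-negative weights, the centralized LMS filter is

$$\boldsymbol w_i=\boldsymbol w_{i-1}+\sum_{l=1}^Nq_l\boldsymbol u_{l,i}^*\big(\boldsymbol d_l(i)-\boldsymbol u_{l,i}\boldsymbol w_{i-1}\big).\tag{6}$$

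Equal weights give the global filter of [1]. Introduce

$$H=\sum_lq_lR_l,\qquad W=\sum_lq_l^2\sigma_l^2R_l,\qquad m(q)=\tfrac12\mathrm{Tr}(H^{-1}W),\tag{7}$$

and the benchmark constant

$$\boxed{\Phi=\min\{m(q):\ q\ge0,\ H\ge I\}.}\tag{8}$$

Since $m$ is homogeneous of degree one,

$$m(q)\ge\lambda_{\min}(H)\,\Phi.\tag{9}$$

The minimum in (8) is attained because

$$m(q)\ge\frac{\mathrm{Tr}\,W}{2\,\mathrm{Tr}\,H}\ge\frac{\min_l\sigma_l^2\mathrm{Tr}\,R_l}{2N\max_l\mathrm{Tr}\,R_l}\sum_lq_l.\tag{10}$$

*Lemma 1:* Under Assumption 1, every filter (6) that meets the learning time $T$ has MSD at least $\Phi/(T+1)$. For fixed data statistics and $T\to\infty$, some such filter has MSD $(1+o(1))\Phi/T$.

*Proof:* Condition (3) gives $\|I-H\|\le e^{-1/T}$, so $\lambda_{\min}(H)\ge1/(T+1)$. By (5), the MSD is at least $\mathrm{Tr}[(2H-H^2)^{-1}W]\ge m(q)$, and (9) applies.

Now let $q$ be a minimizer of (8) divided by $T$. For large $T$ we have $I/T\le H\le I$, so (3) holds. Moreover,

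$$\mathrm E\|\tilde{\boldsymbol w}_i\|_{H^{-1}}^2=\mathrm E\|\tilde{\boldsymbol w}_{i-1}\|_{H^{-1}}^2-\big(2-O(1/T)\big)\mathrm E\|\tilde{\boldsymbol w}_{i-1}\|^2+2\Phi/T.$$

The linear recursion for the second moments is therefore stable, and letting $i\to\infty$ proves the claim. □

### C. Diffusion Adaptive Solutions

The general diffusion filter of [1] is

$$\begin{cases}\boldsymbol\phi_{k,i-1}=\sum_l[P_1]_{l,k}\boldsymbol w_{l,i-1}\\[2pt]\boldsymbol\psi_{k,i}=\boldsymbol\phi_{k,i-1}+\mu_k\sum_ls_{l,k}\boldsymbol u_{l,i}^*\big(\boldsymbol d_l(i)-\boldsymbol u_{l,i}\boldsymbol\phi_{k,i-1}\big)\\[2pt]\boldsymbol w_{k,i}=\sum_l[P_2]_{l,k}\boldsymbol\psi_{l,i}.\end{cases}\tag{11}$$

Here $\mu_k>0$, and $P_1$, $P_2$ and $S=[s_{l,k}]$ are non-negative matrices with unit column sums. The adapt-then-combine (ATC) form has $(P_1,P_2)=(I,A)$, and the combine-then-adapt (CTA) form has $(P_1,P_2)=(A,I)$. Measurements are exchanged when $S\ne I$. Let

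$$Q_k=\mu_k\sum_ls_{l,k}R_l,\qquad\beta=\max_k\lambda_{\max}(Q_k).\tag{12}$$

*Assumption 2 (Step-sizes):* $\beta\le1$.

For comparison, the mean-stability condition of [1] is $\beta<2$. Writing $\mathcal P_j=P_j\otimes I_M$ and $\mathcal Q=\mathrm{diag}\{Q_k\}$, we obtain (4) with

$$\mathcal B=\mathcal P_2^*(I-\mathcal Q)\mathcal P_1^*,\qquad\boldsymbol y_i=\mathcal P_2^*\,\mathrm{col}_k\Big\{\mu_k\sum_ls_{l,k}\boldsymbol u_{l,i}^*\boldsymbol v_l(i)\Big\}.\tag{13}$$

## III. Performance Analysis

In this section we associate centralized weights $q$ with an arbitrary diffusion filter. We then bound its learning time and its MSD in terms of these weights.

### A. Energy Relation

Choose a probability vector $p$ with $P_1P_2p=p$, and put $\pi=P_2p$, so that $P_1\pi=p$. Let

$$q_l=\sum_k\pi_k\mu_ks_{l,k},\qquad\text{so that}\qquad H=\sum_k\pi_kQ_k.\tag{14}$$

For a block vector $x$, write $\bar x=\sum_kp_kx_k$ and $\|x\|_p^2=\sum_kp_k\|x_k\|^2$. Then $\bar{\boldsymbol y}_1=\sum_lq_l\boldsymbol u_{l,1}^*\boldsymbol v_l(1)$, and (5) and (7) give

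$$\sum_kp_k\mathrm{MSD}_k\ge\sum_{i\ge0}\mathrm E\|\mathcal B^i\boldsymbol y_1\|_p^2,\qquad\mathrm E\|\bar{\boldsymbol y}_1\|_{H^{-1}}^2=2m(q).\tag{15}$$

Consider any trajectory $x_i=\mathcal B^ix_0$, with energy $V_i=\|x_i\|_p^2$, and set $\phi_i=\mathcal P_1^*x_i$. Assumption 2 implies $(I-Q_k)^2\le I-Q_k$. Applying Jensen's inequality to both combination steps, we find

$$V_i-V_{i+1}\ge\sum_k\pi_k\|\phi_{k,i}\|_{Q_k}^2,\qquad\bar x_i-\bar x_{i+1}=\sum_k\pi_kQ_k\phi_{k,i}.\tag{16}$$

In particular, $V_i$ is non-increasing. By the Cauchy–Schwarz inequality, every vector $z$ satisfies

$$|z^*(\bar x_i-\bar x_{i+1})|\le\|z\|_H\,(V_i-V_{i+1})^{1/2}.$$

Summing over time and using Cauchy–Schwarz again, we arrive at

$$\boxed{\|\bar x_i-\bar x_j\|_{H^{-1}}^2\le(j-i)V_i,\qquad i<j.}\tag{17}$$

### B. Learning Time

Take $x_0=\mathbb 1\otimes z$ with $\|z\|=1$. Then $x_i$ is the mean error for $w^o=z$. If (3) holds, (17) yields

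$$1-e^{-1}\le z^*(\bar x_0-\bar x_T)\le\|z\|_H\sqrt T.$$

Since $(1-e^{-1})^2>1/3$, it follows that

$$\lambda_{\min}(H)\ge\frac1{3T}.\tag{18}$$

### C. Steady-State Performance

Let $x_0$ be arbitrary again. Put $r=\lceil\log_2(3T)\rceil$ and $i_j=2^j-1$. By (18), $\|\bar x_{i_r}\|_{H^{-1}}^2\le2^rV_{i_r}$. Applying (17) between consecutive times $i_j$ gives

$$\|\bar x_0\|_{H^{-1}}\le\sum_{j=0}^r(2^jV_{i_j})^{1/2}.$$

For $j\ge1$, the $2^{j-1}$ indices $i$ with $i_{j-1}<i\le i_j$ all have $V_i\ge V_{i_j}$. Hence $\sum_j2^jV_{i_j}\le2\sum_iV_i$, and

$$\|\bar x_0\|_{H^{-1}}^2\le2(r+1)\sum_{i\ge0}V_i.$$

Setting $x_0=\boldsymbol y_1$ and using (15), we get $\sum_kp_k\mathrm{MSD}_k\ge m(q)/(r+1)$. Together with (9) and (18), this proves our first result.

*Theorem 1:* Let Assumptions 1 and 2 hold. Every diffusion filter (11) that meets the learning time $T$ satisfies

$$\boxed{\max_k\mathrm{MSD}_k\ge\sum_kp_k\mathrm{MSD}_k\ge\frac{\Phi}{3T\log_2(12T)}.}\tag{19}$$

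When $P_1P_2$ is doubly stochastic, we may take $p=\mathbb 1/N$. The middle term is then the network MSD that is minimized in [1].

### D. Special Cases

The matrix $A=[a_{l,k}]$ is *reversible* if $p_ka_{l,k}=p_la_{k,l}$ for some positive probability vector $p$. Symmetric matrices are reversible. In two important cases, the logarithm can be removed from (19), and the constant becomes asymptotically one.

*Theorem 2:* Let Assumption 1 hold, let $\beta<1$, and suppose that (11) meets the learning time $T$. Assume that either

(a) the filter has the ATC or CTA form with a reversible matrix $A$, or

(b) the covariances $R_k$ are scalar multiples of one matrix.

Then

$$\max_k\mathrm{MSD}_k\ge(1-\beta)^2\frac{\Phi}{T+1}.\tag{20}$$

In case (a), the bound also holds for $\sum_kp_k\mathrm{MSD}_k$.

*Proof:* See Appendix I. □

## IV. A Network That Attains the Bound

The proof of Theorem 1 suggests how a gain might arise. If a unit error is removed in $n$ equal parts, on $n$ separate time scales, then the squares of the parts add up to only $1/n$. We first build a directed ring that behaves in this way. We then arrange the noise levels so that a fusion center cannot compensate by reweighting the nodes.

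The use of geometrically separated scales with a non-symmetric coupling is inspired by McIntosh's counterexample to Kato's square-root problem [6]. No result from that work is needed. Throughout, $n$ is a large integer, and all constants implied by $O(\cdot)$ are absolute.

### A. The Basic Ring

Index the positions on a ring by $k=0,\dots,n-1$, modulo $n$. For symmetric matrices $D_k\ge\delta I$ with $\delta>0$, define

$$[\mathcal Lx]_k=x_k-x_{k-1},\qquad\mathcal F=\mathcal L+\mathrm{diag}\{D_k\},\qquad X=\int_0^\infty e^{-t\mathcal F^*}e^{-t\mathcal F}dt.\tag{21}$$

We call $X$ the *Gramian* of $\{D_k\}$. Since $\mathcal F+\mathcal F^*\ge2\delta I$,

$$\mathcal F^*X+X\mathcal F=I,\qquad0<X\le I/(2\delta).\tag{22}$$

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$. Put $J=n-2$ and $\omega=n-1$. For $0<\eta<1$, define

$$\begin{gathered}g_j=2^j\eta\quad(1\le j\le J),\qquad g_\omega=\eta^2,\qquad\delta=\eta^4/n,\\ c_0=e_0/\eta,\qquad c_k=e_0+g_ke_k\quad(1\le k\le\omega),\qquad C_k=c_kc_k^*+\delta I,\\ h=\frac1{n^2}\Big(\sum_{j=1}^Jg_je_j-\frac J2g_\omega e_\omega\Big).\end{gathered}\tag{23}$$

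*Lemma 2:* There is an absolute constant $K_0$ such that, for $\eta=2^{-K_0n}$ and all large $n$, the Gramian of $\{C_k+hh^*\}$ satisfies

$$\mathrm{Tr}(X\,\mathrm{diag}\{C_k\})\le\frac{n^2}2,\qquad\mathrm{Tr}\big(X(I_n\otimes hh^*)\big)\le\frac3{n^2}.\tag{24}$$

*Proof:* See Appendix II. □

Informally, an error along $h$ has one component in the poorly observed coordinate $\omega$, and further components in coordinates $1,\dots,J$. The latter are corrected on separate time scales. Each correction travels along the ring through the shared coordinate $0$ and cancels a fraction $1/J$ of the error in coordinate $\omega$.

To bound the centralized filter, we will use two consequences of (23), valid for large $n$:

$$\frac1n\sum_k[C_k]_{\omega\omega}=2\delta,\qquad\frac\delta{5n}\le h_\omega^2=\frac{\delta J^2}{4n^3}\le\delta.\tag{25}$$

### B. Statistical Profile

Fix $\eta$ as in Lemma 2, and let $L=\lceil2\log_2n\rceil$. The nodes are the pairs $(k,\ell)$ with $0\le k<n$ and $0\le\ell\le L$. We call $k$ the *cluster* of the node and $\ell$ its *level*. Nodes at level $\ell$ have noise variance

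$$\sigma_\ell^2=(2n^4)^{-\ell}.$$

The vector $w^o$ consists of one scalar coordinate and a number of blocks of length $n$. For each $1\le\ell\le L$ and each shift $0\le\rho<n$, there are $n^{4\ell-2}$ blocks of *type* $(\ell,\rho)$. Thus $N=O(n\log n)$ and $M=n^{O(\log n)}$.

The data are Gaussian, and the regressor covariances are block diagonal:

- On the scalar coordinate, the nodes at level $0$ have variance $\delta$, and all other nodes have variance zero.
- On a block of type $(\ell,\rho)$, node $(k,\ell)$ has covariance $C_{k-\rho}$, node $(k,\ell-1)$ has covariance $hh^*$, and nodes at other levels have covariance zero.

We will make these covariances positive-definite shortly. Their traces, and the noise variances, all lie between $2^{-O(n)}$ and $2^{O(n)}$.

Let $\hat R_k=\sum_\ell R_{(k,\ell)}$, which satisfies $\hat R_k\ge\delta I$. Let $\hat X$ be the Gramian of $\{\hat R_k\}$, and put $\mathcal G=\mathrm{diag}_k\{\sum_\ell\sigma_\ell^2R_{(k,\ell)}\}$. Each block is a rotated copy of the ring in Lemma 2. Using (22) for the scalar coordinate, and $n^{4\ell-2}\sigma_{\ell-1}^2=2^{1-\ell}n^2$, we obtain

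$$\mathrm{Tr}(\hat X\mathcal G)\le\frac n2+\sum_{\ell=1}^Ln^{4\ell-1}\Big(\frac{n^2\sigma_\ell^2}2+\frac{3\sigma_{\ell-1}^2}{n^2}\Big)\le7n.\tag{26}$$

### C. Centralized Performance

Let $q$ attain the minimum in (8), and put $b_\ell=\delta\sum_kq_{(k,\ell)}$. On the scalar coordinate, the constraint $H\ge I$ reads $b_0\ge1$.

Let $H_{\ell,\rho}$ and $W_{\ell,\rho}$ be the restrictions of $H$ and $W$ to a block of type $(\ell,\rho)$. By Cauchy–Schwarz,

$$W_{\ell,\rho}\ge\frac{\sigma_{\ell-1}^2b_{\ell-1}^2}{n\delta^2}\,hh^*,\qquad h^*H_{\ell,\rho}^{-1}h\ge\frac{h_\omega^2}{[H_{\ell,\rho}]_{\omega\omega}}.$$

By (25), the average of $[H_{\ell,\rho}]_{\omega\omega}$ over $\rho$ is at most $2(b_{\ell-1}+b_\ell)$. Summing over all blocks and using the convexity of the reciprocal gives

$$\Phi\ge\frac n{10\delta}\sum_{\ell=1}^L2^{-\ell}\frac{b_{\ell-1}^2}{b_{\ell-1}+b_\ell}.\tag{27}$$

Thus the fusion center can suppress the noise of one level only by amplifying the next level. To quantify this, note that for $0\le\theta\le1$ and $a,b\ge0$ with $a+b>0$,

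$$\frac{a^2}{a+b}\ge2\theta a-\theta^2(a+b)\ge\theta a-\theta^2b.$$

Apply this to term $\ell$ of (27) with $\theta_1=1/4$ and $\theta_{\ell+1}=2\theta_\ell^2$. The sum telescopes. Since $\theta_L^2\le2^{-2^L}\le2^{-n^2}$, we are left with

$$\Phi\ge\frac n{10\delta}\Big(\frac18-2^{-n^2}b_L\Big).$$

If $\Phi\le n/\delta$, then (10) shows that $b_L\le2^{O(n)}$. In either case, $\Phi\ge n/(90\delta)$ for large $n$.

Finally, add $\zeta I$ to every covariance, where $0<\zeta\le1$. The trace in (26) is continuous in $\zeta$. The constant $\Phi$ is lower semicontinuous at $\zeta=0$. Indeed, minimizers of bounded cost are bounded by (10), their limit points are feasible for $\zeta=0$, and $m$ is jointly continuous in the weights and the data when $H\ge I$. We can therefore fix $\zeta$ so that Assumption 1 holds and

$$\mathrm{Tr}(\hat X\mathcal G)\le7.5\,n,\qquad\Phi\ge\frac n{100\delta}.\tag{28}$$

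### D. Diffusion Performance

We run the following instance of the ATC algorithm.

**ATC Diffusion LMS on a Ring of Clusters**

Given $T$, set $\epsilon=1/(\delta T)$ and $\mu=(L+1)\epsilon$. Every node performs an LMS update with its own data and step-size $\mu$, obtaining $\boldsymbol\psi_{(k,\ell),i}$. It then forms

$$\boldsymbol w_{(k,\ell),i}=\frac1{L+1}\sum_{\ell'=0}^L\Big[(1-\epsilon)\boldsymbol\psi_{(k,\ell'),i}+\epsilon\,\boldsymbol\psi_{(k-1,\ell'),i}\Big].\tag{29}$$

For $0<\epsilon<1$, the combination matrix is primitive and doubly stochastic. All nodes in a cluster hold the same estimate. Stacking the $n$ cluster errors in $\boldsymbol x_i$, we have

$$\boldsymbol x_i=(I-\epsilon\mathcal L)\big[(I-\epsilon\boldsymbol{\mathcal R}_i)\boldsymbol x_{i-1}-\epsilon\boldsymbol{\mathcal G}_i\big].\tag{30}$$

Here the $k$th diagonal block of $\boldsymbol{\mathcal R}_i$ is the sum of $\boldsymbol u^*\boldsymbol u$ over cluster $k$, and the $k$th block of $\boldsymbol{\mathcal G}_i$ is the corresponding sum of $\boldsymbol u^*\boldsymbol v$. Thus $\mathrm E\boldsymbol{\mathcal R}_i=\mathrm{diag}\{\hat R_k\}$ and $\mathrm E\boldsymbol{\mathcal G}_i\boldsymbol{\mathcal G}_i^*=\mathcal G$.

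*1) Mean Behavior:* If $\epsilon\|\hat R_k\|\le1$, then $\|I-\epsilon\hat R_k\|\le1-\epsilon\delta=1-1/T$. The factor $I-\epsilon\mathcal L$ forms convex combinations of blocks. Hence the largest block norm of $\mathrm E\boldsymbol x_i$ contracts by $1-1/T$ at every step.

*2) Mean-Square Behavior:* The quantities $\|\hat X\|$, $\mathrm E\|\boldsymbol{\mathcal R}_i\|^2$ and $\mathrm{Tr}\,\mathcal G$ are at most $2^{O(n)}$. Expand the $\hat X$-weighted norm of (30) in powers of $\epsilon$, and use (22) for the first-order term. For some $\Lambda=2^{O(n)}$ independent of $T$, this gives

$$\mathrm E\|\boldsymbol x_i\|_{\hat X}^2\le\mathrm E\|\boldsymbol x_{i-1}\|_{\hat X}^2-\epsilon(1-\epsilon\Lambda)\mathrm E\|\boldsymbol x_{i-1}\|^2+\epsilon^2\big(\mathrm{Tr}(\hat X\mathcal G)+\epsilon\Lambda\big).\tag{31}$$

Suppose $\epsilon\Lambda\le1/20$. Without noise, the last term is absent, so the second-moment recursion is exponentially stable. Its limit therefore exists and does not depend on the initial condition. By (28) and (31),

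$$\lim_{i\to\infty}\mathrm E\|\boldsymbol x_i\|^2\le8n\epsilon.$$

The data distribution and the algorithm are invariant under the joint shift $k\to k+1$, $\rho\to\rho+1$. All clusters thus have the same MSD, which is at most $8\epsilon=8/(\delta T)$.

Since $1/\delta=2^{O(n)}$, all the conditions on $\epsilon$ hold when $T\ge2^{Kn}$ for a large enough constant $K$, and so does $\beta\le2^{-n}$. Comparing with (28), we have established the following.

*Theorem 3:* There is an absolute constant $K$ with the following property. For every sufficiently large $n$, there is a network with $O(n\log n)$ nodes and Gaussian data satisfying Assumption 1 such that, for every $T\ge2^{Kn}$, the ATC filter (29) has $\beta\le2^{-n}$ and

$$\boxed{\|\mathrm E\tilde{\boldsymbol w}_{k,i}\|\le\Big(1-\frac1T\Big)^i\|w^o\|,\qquad\mathrm{MSD}_k\le\frac{800}n\cdot\frac\Phi T\quad\text{at every node }k.}\tag{32}$$

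By Lemma 1, every centralized filter (6) that meets the same learning time has an MSD at least $n/1600$ times larger. The data do not depend on $T$, so this advantage persists as the step-size tends to zero. There is no conflict with [3], because the weights between clusters in (29) shrink in proportion to the step-size.

## V. Choice of Weighting Matrices

### A. The Largest Possible Gain

Define

$$\Gamma(T)=\sup\frac{\Phi/T}{\max_k\mathrm{MSD}_k}.$$

The supremum is over all $N$ and $M$, all data satisfying Assumption 1, and all filters (11) that satisfy Assumption 2 and meet the learning time $T$. Combining Theorem 1 with Theorem 3 for $n=\lfloor K^{-1}\log_2T\rfloor$ determines its order.

*Corollary 1:* There is an absolute constant $c>0$ such that, for all large $T$,

$$c\log_2T\le\Gamma(T)\le3\log_2(12T).$$

The same bounds hold for the network MSD when $P_1P_2$ is restricted to be doubly stochastic.

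### B. The Cost of Symmetry

On an undirected graph, all six combination rules in [1, Table III] are reversible. Three are symmetric. The other three have the form $a_{l,k}=\theta_l/\sum_{j\in\mathcal N_k}\theta_j$, where $\mathcal N_k$ is the neighborhood of node $k$, and are reversible with $p_k\propto\theta_k\sum_{j\in\mathcal N_k}\theta_j$. Theorem 2 therefore applies to each of them.

It was observed in [1] that imposing symmetry, which is used there to obtain a convex design problem, tends to degrade performance. For heterogeneous data, the loss is unbounded. With the data of Theorem 3, any ATC or CTA filter with symmetric weights and $\beta\le1/2$ that meets the learning time $T$ has network MSD at least $\Phi/(8T)$. This is at least $n/6400$ times the MSD of (29), even if the symmetric filter uses a complete graph and exchanges measurements.

## VI. Conclusion

We compared diffusion LMS with optimally weighted centralized LMS at equal learning time $T$. For independent data and $\beta\le1$, the worst node can improve on the centralized level $\Phi/T$ by a factor of order $\log T$, and no larger order is possible. For ATC and CTA filters with small step-sizes, a first-order improvement requires both non-reversible weights and non-proportional covariances.

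The example is meant to identify the limit. Its covariances are severely ill-conditioned, and its constants are not optimized. We have not determined the largest gain for a prescribed number of nodes or a prescribed condition number.

## Appendix I
## Proof of Theorem 2

*Case (a).* Applying one combination step to the CTA estimates produces the ATC estimates. This preserves (3) and does not increase $\sum_kp_k\mathrm{MSD}_k$. It therefore suffices to treat ATC, for which $\pi=p$.

We work in the inner product associated with $\|\cdot\|_p$. Put $D=(I-\mathcal Q)^{1/2}$ and $G=D(A^*\otimes I_M)D$. By reversibility, $G$ is self-adjoint. Also $\|G\|<1$ and $\mathcal B=D^{-1}GD$, so that $\|\mathcal B^ix\|_p\ge\|G^iDx\|_p$.

For $z\ne0$, let $f=D^{-1}(\mathbb 1\otimes z)$. Then $Gf=D(\mathbb 1\otimes z)$, $\langle f,Gf\rangle=\|z\|^2$, and

$$\gamma\triangleq\langle f,(I-G)f\rangle=\sum_kp_k\,z^*Q_k(I-Q_k)^{-1}z\le\frac{\|z\|_H^2}{1-\beta}.$$

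Since $(I-G^2)^{-1}\ge\frac12(I-G)^{-1}$, Cauchy–Schwarz gives

$$\sum_{i\ge0}\|\mathcal B^ix\|_p^2\ge\frac{\langle Dx,f\rangle^2}{2\gamma}\ge\frac{1-\beta}2\cdot\frac{(z^*\bar x)^2}{\|z\|_H^2}.$$

Maximizing over $z$ and using (15), we obtain $\sum_kp_k\mathrm{MSD}_k\ge(1-\beta)m(q)$.

Now let $\|z\|=1$, so that $\|f\|_p^2=1+\gamma$. Condition (3) and Jensen's inequality for the spectral measure of $G$ give

$$e^{-1}\ge\|G^{T+1}f\|_p\ge\|f\|_p\Big(\frac{\langle f,Gf\rangle}{\|f\|_p^2}\Big)^{T+1}=(1+\gamma)^{-T-1/2}.$$

Hence $\gamma\ge1/(T+1)$, and so $\lambda_{\min}(H)\ge(1-\beta)/(T+1)$. Inequality (9) completes this case.

*Case (b).* Here $\pi_kQ_k=\alpha_kH$ for a probability vector $\alpha$. By (16), $\bar x_i-\bar x_{i+1}=H\hat x_i$, where $\hat x_i=\sum_k\alpha_k\phi_{k,i}$. Since $\|I-Q_k\|<1$ for all $k$, we have $x_i\to0$, and therefore

$$\|\bar x_0\|_{H^{-1}}^2=\sum_{i\ge0}(\bar x_i+\bar x_{i+1})^*\hat x_i.$$

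Take $x_0=\boldsymbol y_1$. Both $\bar x_i$ and $\hat x_i$ are fixed convex combinations of the blocks of $x_i$. By (5), each of $\sum_i\mathrm E\|\bar x_i\|^2$ and $\sum_i\mathrm E\|\hat x_i\|^2$ is at most $\max_k\mathrm{MSD}_k$. Cauchy–Schwarz now gives $m(q)\le\max_k\mathrm{MSD}_k$.

Let $z$ be a unit eigenvector for $\lambda_{\min}(H)$, and write $Q_kz=\kappa_kz$. Starting from $x_0=\mathbb 1\otimes z$, we have

$$z^*\bar x_T=\mathrm E\prod_{t=1}^T(1-\kappa_{\boldsymbol k_t}),$$

where $\boldsymbol k_t$ is a stationary Markov chain with transition matrix $(P_2P_1)^*$ and marginal distribution $\pi$. By (3) and Jensen's inequality,

$$e^{-1}\ge\exp\Big(T\sum_k\pi_k\ln(1-\kappa_k)\Big)\ge\exp\Big(-\frac{T\lambda_{\min}(H)}{1-\beta}\Big).$$

Thus $\lambda_{\min}(H)\ge(1-\beta)/T$, and (9) yields (20). □

## Appendix II
## Proof of Lemma 2

The constants in $2^{O(n)}$ below do not depend on $\eta$. We write $e_k\otimes b$ for the block vector with $b$ at position $k$ and zeros elsewhere.

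*1) Elementary Bounds:* We have

$$\mathcal F+\mathcal F^*=\sum_k(e_k-e_{k-1})(e_k-e_{k-1})^*\otimes I+2\,\mathrm{diag}\{C_k+hh^*\}.$$

By (22), $\mathrm{Tr}(X(\mathcal F+\mathcal F^*))=n^2$. This proves the first inequality in (24). It also gives

$$\|e_k\otimes c_k\|_X\le n,\qquad\|(e_k-e_{k-1})\otimes b\|_X\le n\|b\|.\tag{33}$$

Any block vector can be written as $f=\sum_k(e_k-e_0)\otimes f_k+e_0\otimes\sum_kf_k$. Since $e_0=\eta c_0$, (33) implies

$$\|f\|_X\le2n^3\|f\|\quad\text{whenever }\sum_kf_k\text{ is a multiple of }e_0.\tag{34}$$

*2) A Scalar Cascade:* Define functions of $\tau\ge0$ by $\nu_0=0$ and

$$\nu_j=\frac{\nu_{j-1}+4^j\xi_j}2,\qquad\frac{d\xi_j}{d\tau}=\nu_{j-1}-\nu_j,\qquad\xi_j(0)=1,\qquad1\le j\le J.\tag{35}$$

The function $a_j=4^j\xi_j$ satisfies

$$\frac{da_j}{d\tau}=\frac{4^j}2(\nu_{j-1}-a_j),\qquad a_j(0)=4^j.$$

By induction, all these functions are non-negative and decay exponentially. Integrating (35) gives $\int\nu_j\,d\tau=j$. With $\Xi=\sum_{j\le J}\xi_j$, it follows that

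$$\int_0^\infty4^j\xi_j\,d\tau=j+1,\qquad\int_0^\infty\Xi\,d\tau\le1,\qquad0\le\Xi\le J.\tag{36}$$

The last bound holds because $d\Xi/d\tau=-\nu_J$.

Next, $a_j$ is the sum of $4^je^{-4^j\tau/2}$ and the convolution of $\nu_{j-1}$ with a probability density. In $L^2(d\tau)$ we therefore have

$$\|a_j\|_2\le2^j+\|\nu_{j-1}\|_2,\qquad\|\nu_j\|_2\le2^{j-1}+\|\nu_{j-1}\|_2.$$

Thus $\|\nu_j\|_2\le2^j$ and $\|a_j\|_2\le\frac32\,2^j$, that is,

$$\int_0^\infty4^j\xi_j^2\,d\tau\le\frac94.\tag{37}$$

Finally, set $\nu_\omega=\nu_J/2$ and $\xi_\omega=-\Xi/2$. Then $d\xi_\omega/d\tau=\nu_{\omega-1}-\nu_\omega$ as well.

*3) A Trial Trajectory:* Let $\tau=\eta^2t/n$, and define

$$\chi(t)=\sum_{j=1}^{\omega}g_j\xi_je_j,\qquad z_k(t)=\chi(t)-\eta^2\nu_ke_0.$$

Note that $\chi(0)=n^2h$ and $h^*z_k=h^*\chi$. From (23) and (35), $c_0^*z_0=0$ and

$$c_k^*z_k=\eta^2(\nu_k-\nu_{k-1})\quad(1\le k\le J),\qquad c_\omega^*z_\omega=\eta^2(\nu_\omega-\nu_{\omega-1})+\eta^4\xi_\omega.$$

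Put $f_0=0$ and $f_k=\eta^2g_k(\nu_k-\nu_{k-1})e_k$ for $k\ge1$. Then $d\chi/dt=-\frac1n\sum_lf_l$, and direct substitution gives

$$\frac{dz}{dt}+\mathcal Fz=r+\eta^4\xi_\omega(e_\omega\otimes c_\omega)+\eta^3\nu_\omega(e_0\otimes c_0)+\delta z+(h^*\chi)(\mathbb 1\otimes h),\tag{38}$$

where

$$r_k=f_k-\frac1n\sum_lf_l-\frac{\eta^4}n\frac{d\nu_k}{d\tau}\,e_0.$$

The functions $\xi_k$, $\nu_k$ and $d\nu_k/d\tau$ are bounded in magnitude by $2^{O(n)}\Xi$. Each of the first four terms on the right of (38) therefore has $X$-norm at most $2^{O(n)}\eta^3\Xi$. For the first term this follows from (34), and for the next two from (33). For the fourth, use $\|\delta z\|_X\le\sqrt\delta\,\|z\|$ and $\|z\|\le2^{O(n)}\eta\,\Xi$. By (36), the integrals of these four norms over $t$ add up to at most $2^{O(n)}\eta$.

For the last term of (38), we use (36) to get

$$\int_0^\infty|h^*\chi|\,dt\le\frac1n\Big(\sum_{j=1}^J(j+1)+\frac{\eta^2J}4\Big)\le\frac n2.\tag{39}$$

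By (37), coordinates $1,\dots,J$ of the blocks of $z$ contribute at most $\frac94n^2J$ to $\int\|z\|^2dt$. The remaining coordinates have magnitude at most $2^{O(n)}\eta^2\Xi$. Hence

$$\|z\|_{L^2(dt)}\le\tfrac32n^{3/2}+2^{O(n)}\eta.\tag{40}$$

*4) The Gramian Bound:* By definition, $\|f\|_X$ is the $L^2(dt)$ norm of $e^{-t\mathcal F}f$. The variation-of-constants formula and Minkowski's inequality therefore imply

$$\|z(0)\|_X\le\|z\|_{L^2(dt)}+\int_0^\infty\Big\|\frac{dz}{dt}+\mathcal Fz\Big\|_Xdt.$$

By (34), $z(0)$ differs from $n^2(\mathbb 1\otimes h)$ by at most $2^{O(n)}\eta^2$ in $X$-norm. Combining this with (38)–(40), we obtain

$$\Big(n^2-\frac n2\Big)\|\mathbb 1\otimes h\|_X\le\tfrac32n^{3/2}+2^{O(n)}\eta.$$

The vector $(e_k-\mathbb 1/n)\otimes h$ has zero block sum, so its $X$-norm is at most $2^{O(n)}\eta$ by (34). Choose $K_0$ so that all these error terms are at most $2^{-n}$. Then $\|e_k\otimes h\|_X\le(\frac32+o(1))n^{-3/2}$ uniformly in $k$, and

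$$\mathrm{Tr}\big(X(I_n\otimes hh^*)\big)=\sum_k\|e_k\otimes h\|_X^2\le\frac{9/4+o(1)}{n^2}\le\frac3{n^2}$$

for all large $n$. □

## References

[1] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, no. 3, pp. 1035–1048, Mar. 2010.

[2] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, no. 10, 2012, arXiv:1206.3728.

[3] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part II: Performance analysis," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015, arXiv:1312.7580.

[4] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," in *Adv. Neural Inf. Process. Syst.*, 2017, arXiv:1705.09056.

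[5] Z. Chen, Z. Wang, and Y. Wang, "Accelerating optimization and machine learning through decentralization," arXiv:2604.19518, 2026.

[6] A. McIntosh, "On the comparability of $A^{1/2}$ and $A^{*1/2}$," *Proc. Amer. Math. Soc.*, vol. 32, pp. 430–434, 1972.
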